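\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb, fullpage, indentfirst, cite}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{scenario}{Scenario}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\LARGE\bf A Local Convergence Proof for\\ Distributed Estimation of Graph Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Yang and Tang on distributed estimation of graph spectrum: on a fixed, undirected, connected graph, their flow with constant positive gains solves any nonsingular set of linear equations, held one per node, exponentially fast. The proof reads the eigenvalue equation at a node where the eigenvector is largest, as in the classical argument for diagonally dominant matrices. It needs no Lyapunov function, no Laplacian quadratic form, and no separate calculation of the equilibria. It also needs no symmetry, so the two ends of an edge may use different gains. The proof is much shorter than the original one. Compared with the shortest earlier argument known to us, it has about the same length and uses less structure.
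\end{abstract}

\section{Introduction}\label{sec:intr}

The eigenvalues of the adjacency and Laplacian matrices of a graph carry information about its degrees, its connectivity, and its clusters. They depend on the whole graph, however, while a node in a network sees only its neighbors. Yang and Tang \cite{YT15} showed that the nodes can nevertheless estimate them, by first forming linear equations for the coefficients of the characteristic polynomial and then solving these equations with a continuous-time flow. Their main result \cite[Theorem~1]{YT15} is that the flow is globally exponentially stable when the graph is undirected and connected, the gains are positive, and the equations are nonsingular.

Flows of this kind have been analyzed in several ways. The proof in \cite{YT15} combines a Lyapunov function with a calculation of the equilibria. Shi, Anderson, and Helmke \cite{SAH17} treat a normalized version on switching graphs, and the recent monograph \cite[Section~2.1.2]{WS26} treats it on undirected graphs using LaSalle's invariance principle. The shortest route known to us is to write the error dynamics as $\dot{\mathbf z}=-P\mathbf z$ and show that $P$ is positive definite, as Kar, Moura, and Ramanan \cite[Lemma~5]{KMR12} did for a matrix of the same form. That route rests on a sum-of-squares identity over the entire network, which in turn rests on the symmetry of the gains.

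In this paper, we show that the identity and the symmetry can both be dropped. After stating the problem (Section~\ref{sec:prob}), we recall how the equations arise (Section~\ref{sec:form}). We then prove the theorem from one equation at one node, adapting the largest-entry argument presented by Taussky \cite{Tau49} (Section~\ref{sec:proof}). This proof does not depend on Section~\ref{sec:form}. Finally, we explain in what sense it is simpler than its predecessors (Section~\ref{sec:comp}) and conclude (Section~\ref{sec:conc}).

\section{Problem Formulation}\label{sec:prob}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a fixed, undirected, connected graph on $\mathcal V=\{1,\ldots,N\}$, $N\ge2$, and let $\mathcal N_i$ be the set of neighbors of node $i$. Let $A\in\mathbb R^{N\times N}$ and $x^*,b\in\mathbb R^N$ satisfy $Ax^*=b$. Node $i$ holds row $a_i^T$ of $A$ and entry $b_i$ of $b$, and it updates an estimate $x_i(t)\in\mathbb R^N$ of $x^*$ by
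\begin{align}
\dot x_i=-\alpha_i(a_i^Tx_i-b_i)a_i-\sum_{j\in\mathcal N_i}\beta_{ij}(x_i-x_j),\quad\forall i\in\mathcal V,\label{eq:flow}
\end{align}
where the gains $\alpha_i>0$ and $\beta_{ij}>0$ are arbitrary constants. The flow of \cite{YT15} is the case $\beta_{ij}=\beta_{ji}$.

Write $\mathbf x=(x_1,\ldots,x_N)$ and $\mathbf x^*=(x^*,\ldots,x^*)$. Throughout, $\|\cdot\|$ is the Euclidean norm and $v^H$ is the conjugate transpose of $v$. Our goal is to show, for nonsingular $A$, that $\mathbf x^*$ is the only equilibrium point of \eqref{eq:flow} and is \emph{globally exponentially stable}, meaning that there are $C,\gamma>0$ with
\begin{align}
\|\mathbf x(t)-\mathbf x^*\|\le Ce^{-\gamma t}\|\mathbf x(0)-\mathbf x^*\|,\quad\forall\mathbf x(0)\in\mathbb R^{N^2},\;\forall t\ge0.\label{eq:ges}
\end{align}

\section{Obtaining Nonsingular Equations}\label{sec:form}

In this section, we recall from \cite{YT15} how spectrum estimation leads to the above problem, and we verify directly that the resulting $A$ is almost surely nonsingular in the two scenarios considered there.

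Let $W=[w_{ij}]\in\mathbb R^{N\times N}$ \emph{conform} to $\mathcal G$, in the sense that $w_{ij}=0$ unless $j\in\{i\}\cup\mathcal N_i$. Suppose node $i$ knows $N$ and row $i$ of $W$. The nodes draw the entries of $y\in\mathbb R^N$ independently from continuous distributions and multiply by $W$ a total of $N$ times, which requires only exchanges between neighbors. Node $i$ then holds row $i$ of
\begin{align}
A=\begin{bmatrix}y&Wy&\cdots&W^{N-1}y\end{bmatrix},\qquad b=-W^Ny.\label{eq:Ab}
\end{align}
By the Cayley-Hamilton theorem, $Ax^*=b$, where $x^*$ lists the coefficients of $1,\lambda,\ldots,\lambda^{N-1}$ in $\det(\lambda I-W)$.

\begin{scenario}\label{sce:cyc}
$W$ is fixed and cyclic, i.e., all its eigenspaces are one-dimensional.
\end{scenario}

\begin{scenario}\label{sce:pert}
$W$ is obtained from a fixed conforming matrix $\overline W$ by adding $\delta_{ij}$ to each entry with $j\in\{i\}\cup\mathcal N_i$. The $\delta_{ij}$'s are uniform on $[-\epsilon,\epsilon]$, $\epsilon>0$, and are independent of one another and of $y$.
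\end{scenario}

\begin{lemma}\label{lem:nons}
In either scenario, the matrix $A$ in \eqref{eq:Ab} is almost surely nonsingular.
\end{lemma}

\begin{proof}
A nonzero polynomial in independent, continuously distributed variables is almost surely nonzero. Indeed, by induction its leading coefficient in the last variable is almost surely nonzero, and that variable then has only finitely many values to avoid.

In Scenario~\ref{sce:cyc}, the space $\{u\in\mathbb C^N:u^TA=0\}$ is invariant under $W^T$ by the Cayley-Hamilton theorem. If $A$ is singular, this space therefore contains an eigenvector $u$ of $W^T$, and $u^Ty=0$. Up to scaling, $W^T$ has finitely many eigenvectors, and for each of them $u^Ty\ne0$ almost surely.

In Scenario~\ref{sce:pert}, $\det A$ is a polynomial in $y$ and the $\delta_{ij}$'s. It is not the zero polynomial, since suitable real values of the variables give $W=\operatorname{diag}(1,\ldots,N)$ and $y=(1,\ldots,1)^T$, for which $A$ is a nonsingular Vandermonde matrix.
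\end{proof}

\begin{remark}
The first case is the usual Popov-Belevitch-Hautus argument. The Vandermonde example comes from \cite[Lemma~3]{YT15}, where it is used to show that the controllable pairs $(W,y)$ are dense. Density alone does not imply probability one, and the polynomial argument supplies that step.\qed
\end{remark}

\section{Proving Convergence at a Single Node}\label{sec:proof}

In this section, we prove the convergence theorem. The only result we quote is the textbook eigenvalue test (see, e.g., \cite{Hes09}): if every eigenvalue of a real square matrix $P$ has positive real part, then the origin is a globally exponentially stable equilibrium point of $\dot{\mathbf z}=-P\mathbf z$.

Since $b_i=a_i^Tx^*$, the error $\mathbf z=\mathbf x-\mathbf x^*$ of \eqref{eq:flow} obeys $\dot{\mathbf z}=-P\mathbf z$, where
\begin{align}
(P\mathbf z)_i=\alpha_ia_ia_i^Tz_i+\sum_{j\in\mathcal N_i}\beta_{ij}(z_i-z_j).\label{eq:P}
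\end{align}
The following theorem is \cite[Theorem~1]{YT15} without the requirement $\beta_{ij}=\beta_{ji}$:

\begin{theorem}\label{thm:main}
Let $\mathcal G$ be connected, let the gains $\alpha_i$ and $\beta_{ij}$ be positive constants, and let $A$ be nonsingular. Then $\mathbf x^*$ is the only equilibrium point of \eqref{eq:flow}, and it is globally exponentially stable. In particular, $x_i(t)\to x^*$ for every node $i$ and every initial state.
\end{theorem}

\begin{proof}
Suppose $P\mathbf v=\mu\mathbf v$ with $\operatorname{Re}\mu\le0$ and $\mathbf v=(v_1,\ldots,v_N)\ne0$, $v_i\in\mathbb C^N$. Scale $\mathbf v$ so that $\max_j\|v_j\|=1$, and let $i$ be any node with $\|v_i\|=1$. Multiplying $(P\mathbf v)_i=\mu v_i$ by $v_i^H$ and taking real parts gives
\begin{align}
\alpha_i|a_i^Tv_i|^2+\sum_{j\in\mathcal N_i}\beta_{ij}\bigl(1-\operatorname{Re}v_i^Hv_j\bigr)=\operatorname{Re}\mu\le0.\label{eq:key}
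\end{align}
Because $\|v_j\|\le\|v_i\|=1$, we have $1-\operatorname{Re}v_i^Hv_j\ge\frac12\|v_i-v_j\|^2$. Hence \eqref{eq:key} forces $a_i^Tv_i=0$ and $v_j=v_i$ for all $j\in\mathcal N_i$. These $v_j$'s have norm $1$, so the same conclusion holds at each neighbor and, by connectivity, at every node. Thus all the blocks equal one unit vector $u$ with $Au=0$, a contradiction.

Every eigenvalue of $P$ therefore has positive real part. This gives \eqref{eq:ges} by the eigenvalue test, and it gives uniqueness of the equilibrium point because $P$ is nonsingular.
\end{proof}

To return to the spectrum, recall that the multiset of roots of a monic polynomial depends continuously on its coefficients. By Lemma~\ref{lem:nons} and Theorem~\ref{thm:main}, in either scenario the roots of the monic polynomial of degree $N$ with lower coefficients $x_i(t)$ almost surely converge to the spectrum of $W$. In Scenario~\ref{sce:pert}, this is the perturbed spectrum, which tends to that of $\overline W$ as $\epsilon\to0$.

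\begin{remark}\label{rem:dir}
The proof uses only that $A$ has trivial kernel and that every node can be reached from every other by steps from $i$ to some $j\in\mathcal N_i$. It thus applies unchanged to strongly connected directed graphs, and to consistent equations with $A\in\mathbb R^{N\times n}$ of rank $n$.\qed
\end{remark}

\begin{remark}\label{rem:credit}
Choosing a largest entry and propagating equality along a graph is the classical argument for irreducibly diagonally dominant matrices \cite{Tau49}. Its block version, due to Feingold and Varga \cite{FV62}, requires a strictly dominant block row. In the Euclidean norm $P$ has none, since the smallest singular value of its $i$th diagonal block is exactly $\sum_{j\in\mathcal N_i}\beta_{ij}$. We compensate by propagating equality of the vectors $v_i$ rather than only of their norms, so that the rows of $A$ jointly yield the contradiction.

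The closest calculation for the flow is in \cite[Lemma~6]{SAH17}, which differentiates the largest error along a trajectory and concludes that it does not increase. Keeping the terms $\|v_i-v_j\|^2$ discarded there, and applying the calculation to an eigenvector, yields the whole theorem. Maximum norms over nodes also underlie the discrete-time analyses in \cite{MLM15,FM18}.\qed
\end{remark}

\section{Comparing with Earlier Proofs}\label{sec:comp}

In this section, we identify the steps of the earlier proofs that are no longer needed.

The proof in \cite{YT15} introduces a function $V$, shows that it is positive definite, and differentiates it along the flow. It then finds the equilibria by a second argument, which sums over the nodes and uses the linear independence of the $a_i$'s and the kernel of a Laplacian Kronecker product. Lyapunov's theorem finishes the proof. Connectivity is invoked twice and nonsingularity three times. In Section~\ref{sec:proof}, each is invoked once, and stability and uniqueness follow together.

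The shorter route, through \cite[Lemma~5]{KMR12} or \cite[Remark~1]{YT15}, sums over all nodes and uses $\beta_{ij}=\beta_{ji}$ to pair the two terms of each edge, obtaining
\begin{align}
\mathbf z^TP\mathbf z=\sum_{i\in\mathcal V}\alpha_i(a_i^Tz_i)^2+\sum_{\{i,j\}\in\mathcal E}\beta_{ij}\|z_i-z_j\|^2.\label{eq:sos}
\end{align}
It then shows that \eqref{eq:sos} vanishes only at $\mathbf z=0$ and passes from positive eigenvalues to decay. Our proof ends in the same way, but it replaces \eqref{eq:sos} by the choice of a largest block in the defining equation \eqref{eq:P}. When both are written tersely, the two arguments are about equally long, and we do not claim a saving in length over this route. The saving is that the network-wide identity and the hypothesis behind it disappear.

To see that \eqref{eq:key} is not positive definiteness in another form, take $N=2$, $A=I$, $\alpha_1=\alpha_2=\beta_{12}=1$, and $\beta_{21}=9$. For $z_1=(2,0)^T$ and $z_2=(1,0)^T$, equation \eqref{eq:P} gives $(P\mathbf z)_1=(3,0)^T$ and $(P\mathbf z)_2=(-9,0)^T$, so that $\mathbf z^TP\mathbf z=-3$. The quadratic-form argument would thus need a further step to reweight the nodes, in general by a positive left null vector of the Laplacian. The proof of Theorem~\ref{thm:main} covers this case as written.

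\section{Conclusion}\label{sec:conc}

In this paper, we have derived the convergence theorem of Yang and Tang from the eigenvalue equation at a node where the eigenvector is largest. For a fixed connected graph, constant positive gains, and nonsingular equations, this gives uniqueness and global exponential stability at once, whether or not the gains are symmetric. Like the original proof, it relies on the system being time-invariant and gives no explicit bound on the rate.

\end{document}
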